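\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\C}{\mathbb{C}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\ten}[1]{\boldsymbol{\mathcal{#1}}}
\newcommand{\slice}[1]{\widehat{\mathbf{#1}}_i}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bkappa}{\boldsymbol{\kappa}}
\newcommand{\starM}{\star_{\mathbf{M}}}
\newcommand{\starQ}{\star_{\mathbf{Q}^H}^{\prime}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Clipped Singular Values for a Short Proof of Eckart-Young\\
Optimality under Projected Tensor-Tensor Products}
\author{Claude}
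\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The projected tensor-tensor product of Keegan and Newman multiplies third-order tensors through a matrix with orthonormal columns. Its tensor SVD is assembled from ordered matrix SVDs of the transformed frontal slices. Their main theorem states that truncating this factorization gives a best Frobenius norm approximation among all projected products of a given inner dimension, and it identifies the error. The original proof calls on the matrix Eckart-Young theorem and on its tensor counterpart for unitary transformations. In this work, we give a short proof that uses neither. We clip the singular values of each slice at the largest discarded one and compute the norm of the clipped matrix in two ways. The lower bound then takes a single line, and the only tools are the existence of the matrix SVD and orthonormal bases. The same line proves optimality under a total budget on the slice ranks, among tensors whose tubes lie in the column space of the transformation matrix.
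\end{abstract}

\section{Introduction}\label{sec:introduction}

Tensor-tensor products allow multiway data to be factored and compressed much as matrices are. The $t$-product~\cite{KilmerMartin} and the more general $\starM$-product~\cite{Kernfeld} apply an invertible matrix $\mat{M}$ along the third dimension and multiply the resulting slices. Each product has a singular value decomposition (SVD), whose truncations are optimal in the Frobenius norm when $\mat{M}$ is a nonzero multiple of a unitary matrix~\cite{KHAN}.

To lower the cost of the transformation, Keegan and Newman~\cite{KN} replace $\mat{M}$ by $\Q^H$, where $\Q$ is tall and has orthonormal columns. Their main result~\cite[Theorem 4.2]{KN} shows that optimality survives the loss of invertibility. The squared error is the energy of the discarded singular tubes plus the energy that $\Q^H$ annihilates. Their proof leaves the central inequality to the matrix Eckart-Young theorem~\cite{EckartYoung}. It obtains the error formula by completing $\Q$ to a unitary matrix and invoking~\cite[Theorem 3.7]{KHAN}. This paper proves the result with none of these steps.

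\subsection{Our Contributions}\label{sec:contributions}

We prove the Keegan-Newman theorem, including its error formula, for every complex third-order tensor, every $\Q$ with orthonormal columns, and every truncation level $k$ up to the rank (Theorem~\ref{thm:main}). As in their algorithm and proof, the singular values are ordered within each transformed slice; Example~\ref{exam:ordering} shows that this convention cannot simply be dropped.

The idea is to lower the first $k$ singular values of a slice to the level $\tau$ of the next one. The squared norm of this \emph{clipped} matrix is exactly $k\tau^2$ plus the squared error of truncation. Computed in a basis adapted to the null space of any rank-$k$ competitor, the same quantity is at most $k\tau^2$ plus the squared error of the competitor. Cancelling $k\tau^2$ finishes the proof. A clipping level shared by all slices gives the corresponding result for the $\starQ$-SVDII, among tensors with tubes in the column space of $\Q$ (Theorem~\ref{thm:II}). Both results are due to~\cite{KN}; our contribution is the argument.

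\subsection{Related Work}\label{sec:related}

Proofs of tensor Eckart-Young theorems share a passage to the transform domain, which we also use. In~\cite{KHAN}, the authors treat multiples of unitary transformations. In~\cite{Mor}, the author determines which invertible transformations give optimal truncations of real tensors. The work in~\cite{HoyosKileel} extends the theory to finite-dimensional $*$-algebras. In each of these, as in~\cite{KN}, the lower bound is quoted from the matrix theorem.

The matrix theorem goes back to Schmidt~\cite{Schmidt}; see~\cite{Stewart} for its history. It has been proved from Weyl's inequalities~\cite{Weyl}, from von Neumann's trace inequality~\cite[Section 3.1.3]{BSS}, by classifying critical points~\cite[Appendix F]{XYW}, and by induction over best-fit subspaces~\cite[Chapter 3]{BHK}. The shortest proof we know of, and the closest to ours, is Schmidt's projection argument, whose key estimate also underlies Fan's maximum principle~\cite{Fan}. From these classical proofs we borrow two ideas: testing on the null space of the competitor, and comparing the singular values with a threshold.

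Clipping is also a familiar operation. The clipped matrix is the part removed by singular value soft thresholding~\cite{CCS}, and it appears in a variational formula for the Ky Fan norms~\cite[Section IV.2]{Bhatia}. Its squared norm is the optimal value of rank-penalized approximation (see, e.g.,~\cite{LarssonOlsson}), a fact normally deduced from the Eckart-Young theorem or the trace inequality. We reverse that deduction by bounding the norm directly. We are not aware of an earlier proof arranged this way, although for so classical an inequality we cannot exclude one.

\subsection{Outline of the Paper}\label{sec:outline}

Section~\ref{sec:background} fixes notation, and Section~\ref{sec:projected} recalls the projected product. Section~\ref{sec:svd} contains the main proof, followed by the $\starQ$-SVDII (Section~\ref{sec:II}) and a comparison with earlier proofs (Section~\ref{sec:comparison}). Section~\ref{sec:conclusions} offers closing remarks.

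\section{Background}\label{sec:background}

We use the notation of~\cite{KN}. A tensor $\ten{T}\in\C^{n_1\times n_2\times n_3}$ has frontal slices $\ten{T}_{:,:,i}$ and tubes $\ten{T}_{a,b,:}$, and $\|\ten{T}\|_F^2$ is the sum of the squared moduli of its entries.

\begin{definition}[mode-$3$ product]
For $\mat{M}\in\C^{p\times n_3}$, the tensor $\ten{T}\times_3\mat{M}\in\C^{n_1\times n_2\times p}$ is obtained by applying $\mat{M}$ to every tube of $\ten{T}$, viewed as a vector in $\C^{n_3}$.
\end{definition}

We need two facts about a matrix $\mat{G}\in\C^{n_1\times n_2}$. First, it has an SVD $\mat{G}=\mat{U}\mat{S}\mat{V}^H$, where $\mat{U}$ and $\mat{V}$ are unitary and $\mat{S}$ is diagonal with nonnegative, nonincreasing diagonal entries. Second,
\begin{equation}\label{eq:basis}
\|\mat{G}\|_F^2=\sum_{\ell=1}^{n_2}\|\mat{G}\z_\ell\|_2^2
\qquad\text{for every orthonormal basis $\z_1,\dots,\z_{n_2}$ of $\C^{n_2}$,}
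\end{equation}
which is Parseval's identity summed over the rows of $\mat{G}$. In particular, taking the columns of $\mat{V}$ as the basis shows that $\|\mat{U}\mat{D}\mat{V}^H\|_F=\|\mat{D}\|_F$ for every $\mat{D}\in\C^{n_1\times n_2}$.

\section{Projected Tensor-Tensor Products}\label{sec:projected}

Fix $\Q\in\C^{n_3\times p}$ with $\Q^H\Q=\mat{I}_p$. For a tensor $\ten{T}$ with tubes of length $n_3$, write
\[
\widehat{\ten{T}}=\ten{T}\times_3\Q^H,\qquad
\slice{T}=\widehat{\ten{T}}_{:,:,i},\qquad
\ten{T}^\perp=\ten{T}\times_3(\mat{I}_{n_3}-\Q\Q^H).
\]
These maps are linear and act tube by tube, so they commute with selecting rows and columns. A tube $\mat{t}$ is the orthogonal sum of $\Q\Q^H\mat{t}$ and $(\mat{I}_{n_3}-\Q\Q^H)\mat{t}$, and $\Q$ preserves lengths. Summing the Pythagorean theorem over the tubes therefore gives
\begin{equation}\label{eq:pythagoras}
\|\ten{T}\|_F^2=\sum_{i=1}^p\|\slice{T}\|_F^2+\|\ten{T}^\perp\|_F^2.
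\end{equation}

\begin{definition}[$\starQ$-product and conjugate transpose~\cite{KN}]\label{def:product}
For $\ten{X}\in\C^{n_1\times m\times n_3}$ and $\ten{Z}\in\C^{m\times n_2\times n_3}$, the projected product is $\ten{X}\starQ\ten{Z}=\ten{P}\times_3\Q$, where $\ten{P}_{:,:,i}=\slice{X}\slice{Z}$ for $i=1,\dots,p$. A conjugate transpose $\ten{Y}^H$ is any tensor whose transformed slices are $\slice{Y}^H$. Products do not depend on which one is chosen.
\end{definition}

Because $\Q^H\Q=\mat{I}_p$, a product $\ten{B}=\ten{X}\starQ\ten{Z}$ satisfies
\begin{equation}\label{eq:product}
\slice{B}=\slice{X}\slice{Z}\quad\text{for $i=1,\dots,p$}
\qquad\text{and}\qquad \ten{B}^\perp=\mat{0}.
\end{equation}

\section{The \texorpdfstring{$\starQ$}{star-Q}-SVD and Eckart-Young Theorem}\label{sec:svd}

We begin with the factorization that~\cite[Algorithm 4.1]{KN} computes and truncates. Let $q=\min(n_1,n_2)$.

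\begin{definition}[$\starQ$-SVD and $\starQ$-rank]\label{def:svd}
Given $\ten{A}\in\C^{n_1\times n_2\times n_3}$, take any matrix SVDs $\slice{A}=\slice{U}\slice{S}\slice{V}^H$ for $i=1,\dots,p$, with singular values $\sigma_1^{(i)}\ge\dots\ge\sigma_q^{(i)}\ge0$, and put $\sigma_j^{(i)}=0$ for $j>q$. Stack the factors as frontal slices and set $\ten{U}=\widehat{\ten{U}}\times_3\Q$, $\ten{S}=\widehat{\ten{S}}\times_3\Q$, and $\ten{V}=\widehat{\ten{V}}\times_3\Q$. Then
\[
\ten{A}\times_3\Q\Q^H=\ten{U}\starQ\ten{S}\starQ\ten{V}^H
\]
is a $\starQ$-SVD of $\ten{A}$. The $\starQ$-rank $r$ of $\ten{A}$ is the number of nonzero tubes $\ten{S}_{j,j,:}$.
\end{definition}

Since $\Q$ preserves lengths,
\begin{equation}\label{eq:tubes}
\|\ten{S}_{j,j,:}\|_F^2=\sum_{i=1}^p\big(\sigma_j^{(i)}\big)^2\qquad\text{for $j=1,\dots,q$.}
\end{equation}
This is nonincreasing in $j$, so the nonzero tubes are the first $r$.

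\begin{theorem}[{$\starQ$-Eckart-Young Optimality~\cite[Theorem 4.2]{KN}}]\label{thm:main}
Let $\Q\in\C^{n_3\times p}$ have orthonormal columns, and let $\ten{A}\in\C^{n_1\times n_2\times n_3}$ have $\starQ$-rank $r$ and factors $\ten{U},\ten{S},\ten{V}$ as in Definition~\ref{def:svd}. For $k\le r$, let
\[
\mathcal{B}_k'=\{\ten{X}\starQ\ten{Y}^H\mid \ten{X}\in\C^{n_1\times k\times n_3},\ \ten{Y}\in\C^{n_2\times k\times n_3}\}.
\]
Then
\begin{equation}\label{eq:optimal}
\ten{A}_k\equiv\ten{U}_{:,1:k,:}\starQ\ten{S}_{1:k,1:k,:}\starQ(\ten{V}_{:,1:k,:})^H
\in\argmin_{\ten{B}\in\mathcal{B}_k'}\|\ten{A}-\ten{B}\|_F,
\end{equation}
and
\begin{equation}\label{eq:error}
\|\ten{A}-\ten{A}_k\|_F^2=\sum_{j=k+1}^r\|\ten{S}_{j,j,:}\|_F^2+\|\ten{A}\times_3(\mat{I}_{n_3}-\Q\Q^H)\|_F^2.
\end{equation}
\end{theorem}

\begin{proof}
Let $\ten{B}\in\mathcal{B}_k'$. By~\eqref{eq:product}, each $\slice{B}$ has rank at most $k$ and $\ten{B}^\perp=\mat{0}$. Hence~\eqref{eq:pythagoras} gives
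\begin{equation}\label{eq:split}
\|\ten{A}-\ten{B}\|_F^2=\sum_{i=1}^p\|\slice{A}-\slice{B}\|_F^2+\|\ten{A}^\perp\|_F^2.
\end{equation}
The tensor $\ten{A}_k$ lies in $\mathcal{B}_k'$, and its $i$-th transformed slice consists of the first $k$ terms of the SVD of $\slice{A}$. For $\ten{B}=\ten{A}_k$, the $i$-th summand is thus $\sum_{j>k}(\sigma_j^{(i)})^2$, and~\eqref{eq:tubes} gives~\eqref{eq:error}. We show that no $\ten{B}\in\mathcal{B}_k'$ makes this summand smaller.

Fix $i$, write $\sigma_j=\sigma_j^{(i)}$, and let $\mat{v}_1,\dots,\mat{v}_{n_2}$ be the columns of $\slice{V}$. Clip at $\tau=\sigma_{k+1}$; that is, let $\mat{C}=\slice{U}\min(\slice{S},\tau)\slice{V}^H$, with the minimum taken entrywise. Every unit vector $\z$ satisfies
\begin{equation}\label{eq:clip}
\|\mat{C}\z\|_2^2=\sum_{j=1}^{n_2}\min(\sigma_j,\tau)^2\,|\mat{v}_j^H\z|^2
\le\min\big(\tau^2,\ \|\slice{A}\z\|_2^2\big).
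\end{equation}
Choose an orthonormal basis $\z_1,\dots,\z_{n_2}$ whose last $n_2-k$ vectors lie in the null space of $\slice{B}$. By~\eqref{eq:basis} and~\eqref{eq:clip},
\begin{equation}\label{eq:chain}
k\tau^2+\sum_{j>k}\sigma_j^2=\|\mat{C}\|_F^2=\sum_{\ell}\|\mat{C}\z_\ell\|_2^2
\le k\tau^2+\sum_{\ell>k}\|(\slice{A}-\slice{B})\z_\ell\|_2^2
\le k\tau^2+\|\slice{A}-\slice{B}\|_F^2.
\end{equation}
Cancelling $k\tau^2$ proves~\eqref{eq:optimal}.
\end{proof}

\begin{remark}
The proof holds verbatim over $\mathbb{R}$. It also covers the scaled matrices $c\Q$, $c\neq0$, of~\cite[Section 3.4]{KN}. There the forward transform gains a factor $\bar c$ and the reverse transform removes it, so $\mathcal{B}_k'$, $\ten{A}_k$, and the norms of the singular tubes are unchanged.
\end{remark}

The algorithm and the proof in~\cite{KN} order the singular values within every slice, as we do. However,~\cite[Definition 4.1]{KN} records only that the norms $\|\ten{S}_{j,j,:}\|_F$ are ordered. The next example shows that the theorem must be read with the slicewise convention; compare the ordered SVDs of~\cite[Definition 3.8]{HoyosKileel}.

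\begin{example}[Ordered Tube Norms Do Not Suffice]\label{exam:ordering}
Let $\Q=\mat{I}_2$ and
\[
\ten{A}_{:,:,1}=\begin{bmatrix}3&0\\0&1\end{bmatrix},\qquad
\ten{A}_{:,:,2}=\begin{bmatrix}1&0\\0&2\end{bmatrix}.
\]
Take $\ten{S}=\ten{A}$, and let all frontal slices of $\ten{U}$ and $\ten{V}$ equal $\mat{I}_2$. The tube norms $\sqrt{10}\ge\sqrt5$ are ordered, and truncation at $k=1$ has squared error $5$. The factors of Definition~\ref{def:svd} give squared error $2$.
\end{example}

\begin{remark}
The convention loses no case in which the theorem is true. Take any factorization with unitary $\slice{U},\slice{V}$ and diagonal $\slice{S}$. If some slice discards a diagonal entry of larger modulus than one it keeps, exchanging the two strictly lowers~\eqref{eq:split}, so $\ten{A}_k$ is not optimal. Otherwise, absorb phases into $\slice{U}$ and sort the kept and the discarded entries separately. This leaves $\ten{A}_k$ unchanged and yields matrix SVDs as in Definition~\ref{def:svd}, so $\ten{A}_k$ is optimal. Applying~\eqref{eq:pythagoras} to the discarded tubes of the original $\ten{S}$ shows that~\eqref{eq:error} holds for that $\ten{S}$ exactly when these tubes lie in the column space of $\Q$.
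\end{remark}

\subsection{\texorpdfstring{$\starQ$}{star-Q}-SVDII}\label{sec:II}

The variant in~\cite[Section 4.1]{KN} lets the slices share a rank budget $\kappa\le pq$. Keep the $\kappa$ largest of the $pq$ singular values $\sigma_j^{(i)}$, breaking ties within a slice in favor of smaller $j$, and let $\kappa_i$ be the number kept from slice $i$. Truncating the SVD of each $\slice{A}$ to $\kappa_i$ terms and applying $\times_3\,\Q$ gives the approximation $\ten{A}_{\bkappa}$.

\begin{theorem}[{$\starQ$-SVDII Optimality; cf.~\cite[Theorem 4.4]{KN}}]\label{thm:II}
Let $\Q$ and $\ten{A}$ be as in Theorem~\ref{thm:main}, and let $\kappa\le pq$. Then $\ten{A}_{\bkappa}$ minimizes $\|\ten{A}-\ten{B}\|_F$ over all $\ten{B}$ with $\ten{B}^\perp=\mat{0}$ and $\sum_{i=1}^p\rank(\slice{B})\le\kappa$, and
\[
\|\ten{A}-\ten{A}_{\bkappa}\|_F^2=\sum_{i=1}^p\sum_{j>\kappa_i}\big(\sigma_j^{(i)}\big)^2+\|\ten{A}^\perp\|_F^2.
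\]
\end{theorem}

\begin{proof}
Identity~\eqref{eq:split} holds for every admissible $\ten{B}$, and taking $\ten{B}=\ten{A}_{\bkappa}$ gives the error formula. Only the first equality in~\eqref{eq:chain} used the value of $\tau$. The rest of that line, with $k=\rank(\slice{B})$, shows that
\[
\sum_j\min\big(\sigma_j^{(i)},\tau\big)^2\le\tau^2\rank(\slice{B})+\|\slice{A}-\slice{B}\|_F^2
\qquad\text{for every $\tau\ge0$.}
\]
Let $\tau$ be the largest discarded singular value over all slices, or $0$ if none is discarded. Summing over $i$ gives
\[
\kappa\tau^2+\sum_{i=1}^p\sum_{j>\kappa_i}\big(\sigma_j^{(i)}\big)^2
\le\kappa\tau^2+\sum_{i=1}^p\|\slice{A}-\slice{B}\|_F^2.
\]
Cancel $\kappa\tau^2$ and apply~\eqref{eq:split}.
\end{proof}

The condition $\ten{B}^\perp=\mat{0}$ holds for every projected product, but it is not written out in~\cite[Theorem 4.4]{KN}. It is needed: $\ten{A}_{\bkappa}+\ten{A}^\perp$ has the same transformed slices as $\ten{A}_{\bkappa}$ and is closer to $\ten{A}$ whenever $\ten{A}^\perp\neq\mat{0}$.

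\subsection{Comparison to Earlier Proofs}\label{sec:comparison}

On the tensor side, the proof in~\cite{KN} passes to the transform domain twice. It does so once for optimality, and again for the error formula, through a unitary completion of $\Q$ and the $\starM$-theory. The single identity~\eqref{eq:split} serves both purposes. This saving is modest.

The main saving is in the lower bound. A self-contained version of the proofs in~\cite{KN,KHAN,Mor,HoyosKileel} must include a proof of the matrix theorem. Weyl's route introduces the singular values of the residual and must prove inequalities relating them to those of the data. The trace route needs an SVD of the competitor and a proof of von Neumann's inequality. The critical point route must show that a minimizer exists and classify the stationary points. The best-fit route reduces to projections and then inducts on $k$.

The Schmidt-Fan route is the most economical of these. In our notation, its shortest form has three steps.
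\begin{enumerate}
\item Introduce weights $t_j=\sum_{\ell>k}|\mat{v}_j^H\z_\ell|^2$, and interchange a double sum to obtain $\|\slice{A}-\slice{B}\|_F^2\ge\sum_j\sigma_j^2t_j$.
\item Show that $0\le t_j\le1$ and that $\sum_jt_j=n_2-k$.
\item Minimize $\sum_j\sigma_j^2t_j$ under these constraints, by an exchange argument or by subtracting a threshold and checking signs for $j\le k$ and $j>k$.
\end{enumerate}
Our proof descends from this one, but it applies the threshold to the matrix before the competitor is considered. As a result, there are no weights to introduce, no constraints to verify, and no auxiliary minimization to solve. What remains is the termwise bound~\eqref{eq:clip} and the fact that the Frobenius norm can be computed in any orthonormal basis.

\section{Conclusions}\label{sec:conclusions}

We proved the Eckart-Young theorem for projected products from the Pythagorean identity~\eqref{eq:pythagoras} and the one-line estimate~\eqref{eq:chain}, without citing any optimality theorem or singular value inequality. One clipping level per slice gives the truncated $\starQ$-SVD, and one level for all slices gives the $\starQ$-SVDII. The case $n_3=p=1$ is the matrix theorem itself. The argument relies on~\eqref{eq:basis} and so concerns only the Frobenius norm, as does the theorem of~\cite{KN}.

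\begin{thebibliography}{99}

\bibitem{BSS}
A.~S. Bandeira, A.~Singer, and T.~Strohmer.
\emph{Mathematics of Data Science}. arXiv:2607.11938, 2026.

\bibitem{Bhatia}
R.~Bhatia.
\emph{Matrix Analysis}. Springer, 1997.

\bibitem{BHK}
A.~Blum, J.~Hopcroft, and R.~Kannan.
\emph{Foundations of Data Science}. Cambridge University Press, 2020.

\bibitem{CCS}
J.-F. Cai, E.~J. Cand\`es, and Z.~Shen.
A singular value thresholding algorithm for matrix completion.
\emph{SIAM J. Optim.}, 20:1956--1982, 2010.

\bibitem{EckartYoung}
C.~Eckart and G.~Young.
The approximation of one matrix by another of lower rank.
\emph{Psychometrika}, 1:211--218, 1936.

\bibitem{Fan}
K.~Fan.
On a theorem of Weyl concerning eigenvalues of linear transformations I.
\emph{Proc. Natl. Acad. Sci. USA}, 35:652--655, 1949.

\bibitem{HoyosKileel}
P.~Hoyos and J.~Kileel.
Singular value decompositions over $*$-algebras with applications to tensor decompositions.
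arXiv:2610.40450, 2026.

\bibitem{KN}
K.~Keegan and E.~Newman.
Projected tensor-tensor products for efficient computation of optimal multiway data representations.
arXiv:2409.19402, 2024.

\bibitem{Kernfeld}
E.~Kernfeld, M.~Kilmer, and S.~Aeron.
Tensor-tensor products with invertible linear transforms.
\emph{Linear Algebra Appl.}, 485:545--570, 2015.

\bibitem{KHAN}
M.~E. Kilmer, L.~Horesh, H.~Avron, and E.~Newman.
Tensor-tensor algebra for optimal representation and compression of multiway data.
\emph{Proc. Natl. Acad. Sci. USA}, 118:e2015851118, 2021. Preprint version: arXiv:2001.00046.

\bibitem{KilmerMartin}
M.~E. Kilmer and C.~D. Martin.
Factorization strategies for third-order tensors.
\emph{Linear Algebra Appl.}, 435:641--658, 2011.

\bibitem{LarssonOlsson}
V.~Larsson and C.~Olsson.
Convex low rank approximation.
\emph{Int. J. Comput. Vis.}, 120:194--214, 2016.

\bibitem{Mor}
U.~Mor.
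Sufficient and necessary conditions for Eckart-Young-like result for tubal tensors.
arXiv:2512.24405, version of April 2026.

\bibitem{Schmidt}
E.~Schmidt.
Zur Theorie der linearen und nichtlinearen Integralgleichungen. I.~Teil.
\emph{Math. Ann.}, 63:433--476, 1907.

\bibitem{Stewart}
G.~W. Stewart.
On the early history of the singular value decomposition.
\emph{SIAM Rev.}, 35:551--566, 1993.

\bibitem{Weyl}
H.~Weyl.
Das asymptotische Verteilungsgesetz der Eigenwerte linearer partieller Differentialgleichungen.
\emph{Math. Ann.}, 71:441--479, 1912.

\bibitem{XYW}
C.~Xu, P.~Yang, and H.~Wu.
Weighted low-rank approximation via stochastic gradient descent on manifolds.
arXiv:2502.14174, 2025.

\end{thebibliography}

\end{document}
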